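\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{DSPG on Local Clocks: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DSPG is a gradient-free algorithm, due to Ramaswamy, with which asynchronous agents search for a common minimizer over a network with unbounded stochastic delays. Its convergence theorem says that bounded iterates approach a neighborhood of the minimizer, whose size is governed by a constant sensitivity parameter $c$. In this paper we give a short, self-contained proof. We interpolate each coordinate on the clock of its own agent. Noise, bias, delays and asynchrony then become a single error, in the point at which a slope is measured. The only outside results needed are the martingale convergence theorem and the Arzel\`a--Ascoli theorem, and the objectives need only be Lipschitz continuous. The original statement leaves two things implicit: the step-sizes must be balanced, and how small $c$ must be depends on the bound on the iterates. Examples show that the theorem is false if either is dropped.
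\end{abstract}

\section{INTRODUCTION}\label{sec_intro}

In many multi-agent systems, each agent controls one part of a decision vector and can only sample its objective. The agents update at different times, and what they know of each other is out of date. The algorithm DSPG was introduced for this setting by Ramaswamy \cite{dspg}. Theorem~1 of \cite{dspg} states that it converges to a small neighborhood of the common minimizer of the objectives. Our aim is to prove this theorem from first principles. We begin with the existing arguments.

\subsection{SPSA and Asynchronous Stochastic Approximations}

Spall's SPSA \cite{spall} estimates a gradient from two function values, taken at a distance $c_n\downarrow0$ from the iterate. Ramaswamy and Bhatnagar \cite{spsac} analyzed the variant with $c_n=c$, and DSPG is its distributed form.

The proof in \cite{dspg} is an outline that rests on several other results. A Taylor expansion bounds the bias. The analysis of Ramaswamy, Bhatnagar and Quevedo \cite{rbq} places all agents on one time axis, and uses weak compactness to extract a non-autonomous limit with a matrix $\Lambda(t)$ of update rates. Borkar's theorem on balanced step-sizes \cite{borkar} identifies $\Lambda(t)$. Finally, the long-run behavior of the limit is transferred to the iterates, and upper semicontinuity of attractors accounts for the bias.

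Later works treat parts of this setting. Yu, Wan and Sutton \cite{yws} streamline the identification of $\Lambda(t)$, in the absence of delays and of persistent bias. Redder, Ramaswamy and Karl \cite{rrk} allow very large delays and prove stability, for agents that share a clock. Walrand \cite{walrand} gives a direct proof for a related scheme with one smooth concave objective, periodic updates and $c_n\downarrow0$.

\subsection{Our Contributions}

{\it We prove the convergence theorem without placing the agents on a common time axis.} We stop the algorithm at a late step and read each coordinate backwards on its own clock. The resulting curve solves the descent o.d.e., except that its slopes are measured up to $2c$ away from the correct point. A short compactness argument shows that every long, bounded curve of this kind ends near the minimizer. Thus the matrix $\Lambda(t)$ and weak limits never appear. Nor do we use Taylor expansions, Gronwall's inequality, Lyapunov functions, limit set theorems or the perturbation theory of attractors.

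Several ingredients are borrowed. Interpolation in a processor's own time appears in the weak convergence analysis of Kushner and Yin \cite[Chapter~12]{ky}. Subtracting the tail of the noise series is a standard device. Approximate solutions with errors in the argument come from the theory of discontinuous o.d.e.s \cite{filippov,hajek}, and were used for stochastic approximations in \cite{bhs}. Proposition~\ref{prop_robust} is a form of the known robustness of asymptotic stability, see \cite{cls}. Propositions~\ref{prop_delay} and~\ref{prop_borkar} are short versions of facts from \cite{borkar,rbq,rrk}. We prove all of these below. Our contribution is the reduction of the four sources of error to one, together with the examples of Section~\ref{sec_examples}.

\section{THE PROBLEM SETUP}\label{sec_setup}

There are $d$ agents. Agent-$i$ controls the coordinate $x^i$ of $x\in\mathbb R^d$ and can evaluate $F_i:\mathbb R^d\to\mathbb R$. The goal is to find a common minimizer $x^*$ of $F_1,\dots,F_d$. Throughout, $\|\cdot\|$ is the maximum norm, $B(x,\delta)$ is the closed cube of radius $\delta$ about $x$, and $e_i$ is the $i^{th}$ unit vector. The associated descent o.d.e.\ is
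\begin{equation}\label{ode}
\dot z^i(t)=-\frac{\partial F_i}{\partial x^i}(z(t)),\qquad 1\le i\le d.
\end{equation}

Let $S_i(x,\delta)$ be the smallest closed interval containing all the slopes
\[
\frac{F_i(p+he_i)-F_i(p)}{h},\qquad h>0,\quad p,\ p+he_i\in B(x,\delta).
\]
We call a Lipschitz curve $z$ a {\it $\delta$-solution} if
\[
-\dot z^i(t)\in S_i(z(t),\delta)\quad\text{for all $i$ and almost all $t$},
\]
and a {\it solution} of \eqref{ode} if it is a $\delta$-solution for every $\delta>0$.

If the right side of \eqref{ode} is continuous, the mean value theorem shows that $S_i(x,\delta)$ shrinks to the point $\partial F_i(x)/\partial x^i$ as $\delta\downarrow0$. Our solutions are then exactly the classical ones. This includes the setting of \cite{dspg}, where the $F_i$ are expanded by Taylor's theorem. For nonsmooth $F_i$, the definition gives \eqref{ode} a meaning in the manner of Filippov, one coordinate at a time.

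\section{THE DSPG ALGORITHM}\label{sec_algo}

Fix the sensitivity parameter $c>0$. For $\Delta\in\{-1,1\}^d$, let
\[
\hat g_i(x,\Delta)=\frac{F_i(x+c\Delta)-F_i(x-c\Delta)}{2c\Delta^i}.
\]
DSPG is the recursion
\begin{equation}\label{dspg}
x^i_{n+1}=x^i_n-a^i_n\,\hat g_i(\tilde x_{n,i},\Delta_{n,i}),\qquad a_n^i=\gamma_{\nu(n,i)}I(i\in Y_n),\ \text{ where}
\end{equation}
(i) $\{\gamma_n\}_{n\ge0}$ is the step-size sequence, $Y_n$ is the set of agents that update at step $n$, and $\nu(n,i)=\#\{k<n: i\in Y_k\}$.\\
(ii) $\tilde x_{n,i}=(x^1_{n-\tau_{1i}(n)},\dots,x^d_{n-\tau_{di}(n)})$ is the information held by agent-$i$, with random delays $0\le\tau_{ji}(n)\le n$.\\
(iii) $\Delta_{n,i}$ is uniform on $\{-1,1\}^d$ and freshly drawn. That is, it is independent of the $\sigma$-field $\mathcal F_n$ generated by $x_0$, the perturbations before step $n$, and the active sets and delays up to and including step $n$.

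\subsection{The Mean of the Gradient Estimator}

Let $g_i(x)=\mathbb E\,\hat g_i(x,\Delta)$, with $\Delta$ uniform. The following exact statement takes the place of a bias estimate.

\begin{proposition}\label{prop_mean}
For all $x$ and $i$, we have $g_i(x)\in S_i(x,c)$.
\end{proposition}
\begin{proof}
Since $1/\Delta^i=\Delta^i$ and $-\Delta$ has the law of $\Delta$, we have $g_i(x)=\mathbb E[\Delta^iF_i(x+c\Delta)]/c$. Put $p=x+c\sum_{j\ne i}\Delta^je_j$ and average over $\Delta^i$ first:
\[
g_i(x)=\mathbb E\,\frac{F_i(p+ce_i)-F_i(p-ce_i)}{2c}.
\]
This is an average of slopes that belong to $S_i(x,c)$.
\end{proof}

\section{ANALYZING DSPG ON LOCAL CLOCKS}\label{sec_analysis}

Write $\Gamma(n)=\sum_{k<n}\gamma_k$. The {\it clock} of agent-$i$ is the total step-size it has used:
\[
t^i_n=\sum_{k<n}a^i_k=\Gamma(\nu(n,i)).
\]

\subsection{Assumptions}

The assumptions and their numbering are those of \cite{dspg}.
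\begin{itemize}
\item[\bf(A1)] Every $F_i$ is $L$-Lipschitz.
\item[\bf(A2)] (i) $0\le\gamma_n\le1$; (ii) $\gamma_n\le\kappa\gamma_m$ for $m\le n$ and some fixed $\kappa$; (iii) $\gamma_n=o(n^{-\eta})$ for some $\eta\in(1/2,1]$; (iv) $\sum\gamma_n=\infty$; (v) $\sum\gamma_n^2<\infty$; (vi) $\limsup_n\sup_{y\in[p,1]}\gamma_{\lfloor yn\rfloor}/\gamma_n<\infty$ for $0<p\le1$.
\item[\bf(A3)] $\sup_n\|x_n\|<\infty$ a.s.
\item[\bf(A4)] $x^*$ is globally asymptotically stable for \eqref{ode}. That is, (i) for each $\epsilon>0$ there is $\sigma>0$ such that a solution that meets $B(x^*,\sigma)$ stays in $B(x^*,\epsilon)$ afterwards, and (ii) every solution on $[0,\infty)$ tends to $x^*$.
\item[\bf(A5)] (i) $\liminf_n\nu(n,i)/n>0$ a.s.\ for all $i$; (ii) the delays are stochastically dominated by one random variable $\overline\tau$ with $\mathbb E\,\overline\tau^2<\infty$.
\end{itemize}
We have corrected two misprints. In \cite{dspg} the o.d.e.\ lacks its minus sign, and the moment condition is printed for the individual variables $\tau_{ij}(n)\le n$, for which it says nothing.

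By (A1), $|\hat g_i|\le L$ and $S_i(x,\delta)\subset[-L,L]$. In particular, every $\delta$-solution is $L$-Lipschitz. Next, we show that the delays are negligible when measured by the clocks.

\begin{proposition}\label{prop_delay}
Almost surely, for all $i$ and $j$, as $n\to\infty$,
\[
a^j_n\to0,\qquad t^j_n\to\infty,\qquad n-\tau_{ji}(n)\to\infty,\qquad t^j_n-t^j_{n-\tau_{ji}(n)}\to0.
\]
\end{proposition}
\begin{proof}
By (A5)(i) and (A2), $t^j_n\to\infty$ and $a^j_n\le Cn^{-\eta}$ for a finite random $C$. Since $2\eta>1$, the series $\sum_{n\ge1}n^{-2\eta}\tau_{ji}(n)^2$ has finite mean, so $\tau_{ji}(n)=o(n^\eta)$ a.s. Hence $\tau_{ji}(n)\le n/2$ eventually, and the last difference is at most $C\tau_{ji}(n)(n/2)^{-\eta}\to0$.
\end{proof}

\subsection{Balanced Step-Sizes}\label{sec_balance}

Section~1.2 of \cite{dspg} adopts Borkar's balanced step-sizes, and the proof there uses them to give all coordinates the same limiting speed. This hypothesis is not in the list (A1)--(A5). {\it It does not follow from that list, and the theorem is false without it}, see Section~\ref{ex_turns}. We need it only in the following form. The step-sizes are {\it balanced} if, almost surely, for all $i,j$ and $T>0$,
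\begin{equation}\label{balance}
\lim_{N\to\infty}\ \max_{n\le N:\ t^i_N-t^i_n\le T}\ \bigl|(t^j_N-t^j_n)-(t^i_N-t^i_n)\bigr|=0.
\end{equation}
In words, the clocks eventually agree on durations of bounded length.

Clearly \eqref{balance} holds if every difference $t^i_n-t^j_n$ converges. This is the case when all agents update at every step. It is also the case when $\nu(n,i)-\nu(n,j)=O(n^\eta)$, and when $\gamma_n=1/(n+1)$ and each $\nu(n,i)/n$ has a positive limit. We now check that \eqref{balance} also follows from Borkar's conditions (\cite{borkar} with its erratum, in the form given in \cite[Section~2.1]{yws}).

\begin{proposition}\label{prop_borkar}
Assume (A2), (A5)(i) and that every $Y_n$ is nonempty. Let $M(n,h)=\min\{m>n:\sum_{k=n}^m\gamma_k\ge h\}$. Suppose that $\Gamma(\lfloor pn\rfloor)/\Gamma(n)\to1$ for $0<p<1$, and that for all $h>0$ and all $i,j$ the ratio
\begin{equation}\label{ratio}
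\sum_{k=\nu(n,i)}^{\nu(M(n,h),i)}\gamma_k\ \Big/\sum_{k=\nu(n,j)}^{\nu(M(n,h),j)}\gamma_k
\end{equation}
converges a.s.\ as $n\to\infty$. Then the step-sizes are balanced.
\end{proposition}
\begin{proof}
By (A2)(ii), (A2)(vi) and (A5)(i), eventually $\gamma_n/\kappa\le\sum_ia^i_n\le C\gamma_n$, for a finite random $C$. Fix a rational $h>0$. Cut the steps into blocks at $n_0=0$, $n_{l+1}=M(n_l,h)$, and put $D^i_l=t^i_{n_{l+1}}-t^i_{n_l}$. Since $\Gamma(n_{l+1})-\Gamma(n_l)\to h$,
\[
h/\kappa-o(1)\le\textstyle\sum_iD^i_l\le Ch+o(1).
\]
If $\lambda$ is the limit of \eqref{ratio}, it follows that $D^i_l-\lambda D^j_l\to0$. The condition on $\Gamma$ and (A5)(i) give $t^i_{n_l}\sim\Gamma(n_l)\sim lh$ for every $i$. So the Ces\`aro means of $D^i_l$ and $D^j_l$ both tend to $h$, which forces $\lambda=1$. Therefore $D^i_l-D^j_l\to0$ and $\liminf_lD^i_l\ge h/(d\kappa)$.

For large $N$, an interval $[n,N]$ in \eqref{balance} thus consists of boundedly many whole blocks and at most two partial ones. The former contribute $o(1)$ to the difference in \eqref{balance}, and the latter at most $2Ch+o(1)$. Let $h\downarrow0$.
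\end{proof}

\subsection{Convergence Theorem}

We first define the radius of the limiting neighborhood. For $R,\delta>0$, let
\[
r(R,\delta)=\sup\bigl\{\|z(0)-x^*\|\ :\ z:[-1/\delta,0]\to B(x^*,R)\text{ is a $\delta$-solution}\bigr\},
\]
with $\sup\emptyset=0$. The function $r$ is determined by the objectives alone, and it is nondecreasing in both arguments.

\begin{proposition}\label{prop_robust}
Under (A1) and (A4), $r(R,\delta)\to0$ as $\delta\downarrow0$, for every $R$.
\end{proposition}
\begin{proof}
First, a locally uniform limit $z$ of $\delta_k$-solutions $z_k$, with $\delta_k\to0$, is a solution. Indeed, fix $\delta>0$ and a point $t$ where $z$ is differentiable. For $s$ near $t$ and large $k$ we have $B(z_k(s),\delta_k)\subset B(z(t),\delta)$. Hence the difference quotients of $-z^i_k$ near $t$ lie in the closed interval $S_i(z(t),\delta)$. So do those of $-z^i$, and so does $-\dot z^i(t)$.

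Suppose that the proposition fails. All the curves involved are $L$-Lipschitz, so the Arzel\`a--Ascoli theorem yields a solution $z:(-\infty,0]\to B(x^*,R)$ with $z(0)\ne x^*$. By (A4)(i), there is $\sigma>0$ such that $\|z(t)-x^*\|\ge\sigma$ for all $t\le0$. By Arzel\`a--Ascoli again, a subsequence of the translates $z(\cdot-k)$ converges to a solution on $[0,\infty)$. This solution stays at distance at least $\sigma$ from $x^*$, contrary to (A4)(ii).
\end{proof}

We can now prove Theorem~1 of \cite{dspg}, with its neighborhood made precise.

\begin{theorem}\label{main}
Assume (A1)--(A5), and let the step-sizes be balanced. For every $c>0$, almost surely,
\[
\limsup_{n\to\infty}\|x_n-x^*\|\le r(R,2c)\qquad\text{for every }R>\sup_n\|x_n-x^*\|.
\]
Thus DSPG converges to a neighborhood of $x^*$ whose radius is nondecreasing in $c$ and, for each $R$, tends to $0$ as $c\downarrow0$.
\end{theorem}
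\begin{proof}
{\it Removing the noise.} The variables $\xi^i_n=\hat g_i(\tilde x_{n,i},\Delta_{n,i})-g_i(\tilde x_{n,i})$ satisfy $|\xi^i_n|\le2L$ and $\mathbb E[\xi^i_n\mid\mathcal F_n]=0$. Also, $a^i_n$ is $\mathcal F_n$-measurable and $\sum_n(a^i_n)^2\le\sum_n\gamma_n^2$. So the partial sums of $\sum_na^i_n\xi^i_n$ form an $L^2$-bounded martingale, and the series converges a.s. Fix a sample path on which this holds, together with (A3), \eqref{balance} and Proposition~\ref{prop_delay}. Put $y^i_n=x^i_n-\sum_{k\ge n}a^i_k\xi^i_k$. Then
\[
y_n-x_n\to0,\qquad y^i_{n+1}=y^i_n-a^i_n\,g_i(\tilde x_{n,i}).
\]

{\it Reading each coordinate on its own clock.} Let $w^i:[0,\infty)\to\mathbb R$ be the linear interpolation of the values $w^i(t^i_n)=y^i_n$. It is well defined, since $y^i_n$ moves only when $t^i_n$ does. Its slope on $(t^i_n,t^i_{n+1})$ is $-g_i(\tilde x_{n,i})$, so it is $L$-Lipschitz. Put $T=1/(2c)$ and, for large $N$, define
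\[
z_N(t)=\bigl(w^1(t^1_N+t),\dots,w^d(t^d_N+t)\bigr),\qquad -T\le t\le0.
\]
Then $z_N(0)=y_N$. Each coordinate $z_N^i(t)$ lies between two late values of $y^i_n$, so $z_N$ stays in the cube $B(x^*,R)$ once $N$ is large.

{\it The curve $z_N$ is a $2c$-solution for large $N$.} Fix $i$. For all but finitely many $t\in[-T,0]$, there is $n<N$ with $t^i_n<t^i_N+t<t^i_{n+1}$. As $N\to\infty$, this $n$ tends to infinity uniformly in $t$, and $t_N^i-t_n^i\le T+1$. Take any $j$ and put $m=n-\tau_{ji}(n)$. Using Proposition~\ref{prop_delay}, then \eqref{balance}, and then $a^i_n\to0$, we get, uniformly in $t$,
\begin{equation}\label{key}
t^j_m=t^j_n+o(1)=t^j_N-(t^i_N-t^i_n)+o(1)=t^j_N+t+o(1).
\end{equation}
Since $m\to\infty$ and $w^j$ is Lipschitz, the $j^{th}$ coordinate of $\tilde x_{n,i}$ is
\[
x^j_m=w^j(t^j_m)+o(1)=z^j_N(t)+o(1).
\]
Hence $\|\tilde x_{n,i}-z_N(t)\|\le c$ for large $N$, and Proposition~\ref{prop_mean} gives
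\[
-\dot z^i_N(t)=g_i(\tilde x_{n,i})\in S_i(\tilde x_{n,i},c)\subset S_i(z_N(t),2c).
\]

By the definition of $r$, we now have $\|y_N-x^*\|\le r(R,2c)$ for all large $N$. Since $y_N-x_N\to0$, the bound follows. The last assertion is Proposition~\ref{prop_robust}.
\end{proof}

\begin{remark}
The same proof gives a bound under (A1)--(A5) alone. Let $\theta(T)$ be the largest, over $i$ and $j$, of the upper limits of the maxima in \eqref{balance}. Without balance, the error in \eqref{key} is at most $\theta(T+1)+o(1)$. Taking $T=1/\delta$, we get $\limsup_n\|x_n-x^*\|\le r(R,\delta)$ whenever $\delta>c+L\,\theta(1+1/\delta)$.
\end{remark}

\begin{remark}
The agents may use different sensitivity parameters $c_i\le c$, since $S_i(x,c_i)\subset S_i(x,c)$. An agent may also control several coordinates, each of which is then treated as an agent. This is allowed because we never used independence between $\Delta_{n,i}$ and $\Delta_{n,j}$.
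\end{remark}

\section{EXAMPLES}\label{sec_examples}

The proof is complete, and this section only explains the form of Theorem~\ref{main}. In all the examples $\gamma_n=1/(n+1)$, which satisfies (A2), and there are no delays. We write $(u,v)$ for a point of $\mathbb R^2$.

\subsection{Ex. 1: Agents That Take Turns}\label{ex_turns}

Here (A1)--(A5) hold, the step-sizes are not balanced, and convergence fails. That taking turns can destroy convergence is familiar for best-response dynamics. A similar example in continuous time is given by Ghosh \cite[Appendix~A.2]{ghosh}.

Let $\phi$ be smooth, even, convex and Lipschitz, with $\phi(u)=u^2/2$ for $|u|\le3$. Let $s$ be smooth and odd, with $0<s(u)\le1$ for $u>0$ and $s(u)=1$ for $u\ge1/4$. Put
\[
F_1(u,v)=\phi(u-s(v)),\qquad F_2(u,v)=\phi(v+s(u)).
\]
These are smooth and Lipschitz, and the origin is their only common minimizer. Every solution of \eqref{ode} enters $[-2,2]^2$ and stays there. In that square, $V=\int_0^us+\int_0^vs$ satisfies $\dot V=-us(u)-vs(v)$, which is negative off the origin. Hence (A4) holds.

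Take $x_0=(1,1)$ and any $c\le1/4$. In round $k=0,1,\dots$, agent-$1$ updates alone until it has made $4^k$ updates in total, and then agent-$2$ does likewise. Thus $\liminf_n\nu(n,i)/n\ge1/5$, and (A5) holds.

Suppose that a turn starts in $[-1,1]^2$, with the resting coordinate of modulus at least $1/2$. The perturbations do not change the value of $s$ at that coordinate. So the estimator of the active agent is exactly $x^i-b$, for a fixed $b\in\{-1,1\}$, and each update multiplies $x^i-b$ by $\nu(n,i)/(\nu(n,i)+1)$. The product of these factors over the turn is at most $1/4$. Hence $x^i$ stays in $[-1,1]$ and ends within $1/2$ of $b$. By induction,
\[
1/2\le\|x_n\|\le1\qquad\text{for all $n$ and all }c\le1/4.
\]
So (A3) holds, but {\it the iterates stay away from $x^*$ however small $c$ is}. Note that $t^1_n/t^2_n\to1$ here. A condition on the ratio of the total clock readings, as in \cite[Section~4.3]{rbq}, therefore cannot replace \eqref{balance}.

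\subsection{Ex. 2: The Size of the Neighborhood}\label{ex_size}

Let all agents update at every step. First take $d=1$ and $F_1(x)=\max(2x,-x)$. The estimator vanishes at $-c/3$, so DSPG started there never moves. Hence {\it the neighborhood can indeed grow without bound as $c\uparrow\infty$}.

Next take $d=2$ and $F_1=F_2=F$, where
\[
F(u,v)=\log(1+u^4)+\log\bigl(1+(2+\sin u)v^2\bigr).
\]
This function is smooth, Lipschitz and coercive, and its only critical point is the origin. So (A1) and (A4) hold. Since $F$ is even in $v$, every value of $\hat g_i((a,0),\Delta)$ equals $\pm H_c(a)/(2c)$, where
\[
H_c(a)=F(a+c,c)-F(a-c,c)=\int_{a-c}^{a+c}\left(\frac{4u^3}{1+u^4}+\frac{c^2\cos u}{1+(2+\sin u)c^2}\right)du.
\]
If $H_c(a)=0$, then DSPG started at $(a,0)$ stays there, and all the hypotheses of Theorem~\ref{main} hold.

For fixed $c<\pi/2$ and large integers $k$, the sign of $H_c(k\pi)$ is $(-1)^k$. So $H_c$ has arbitrarily large zeros, and {\it the radius cannot be made independent of $R$}.

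Further, $H_c(-\lambda c^{2/3})/(2c^3)\to1-4\lambda^3$ as $c\downarrow0$. For small $c$, there is therefore a zero between $-c^{2/3}$ and $-c^{2/3}/2$. So the radius need not be $O(c)$, although a remark at the end of the proof in \cite{dspg} describes it as proportional to $c$.

\section{CONCLUSIONS AND FUTURE WORK}

We proved that DSPG with balanced step-sizes and bounded iterates converges to a neighborhood of the common minimizer, and that this neighborhood shrinks to a point with the sensitivity parameter. The proof rests on two observations. The mean of the estimator is an average of nearby slopes, and on local clocks the noise, delays and asynchrony only move the point where those slopes are taken. The examples show that balance and the dependence on the bound $R$ cannot be dropped.

As in \cite{dspg}, boundedness of the iterates was assumed. It would be useful to know whether local clocks also shorten the stability proofs of \cite{rrk,yws}.

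\end{document}
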